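# A SHORT PROOF OF THE BIAS-REDUCTION THEOREM FOR THE TWO-PASS FOURIER DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and de Figueiredo estimate a density by a Fourier series whose argument is transformed by a pilot estimate of the distribution function. Their main theorem says that, at a point where the density is positive, a large pilot sample makes the limiting normalized bias small with high probability. It also identifies the limiting variance to any given accuracy. We give a short, self-contained proof. The kernels are nonnegative, even, periodic and $C^2$, and satisfy the original concentration conditions. The density need only be periodic and $C^2$, rather than $C^5$. The limits, taken as the second sample grows, are shown to exist in probability. They exist for an individual pilot sample if the pilot estimate dominates a positive multiple of the density, as the original argument tacitly requires. An example shows that they need not exist samplewise in general.

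*Key words and phrases.* Density estimation, Fourier series, pilot transformation, bias reduction, rotation invariance.

## 1. Introduction

**A. Background.** The leading bias term of a kernel density estimator is proportional to the second derivative of the density (Rosenblatt [7]; see also Parzen [6]). Anderson and de Figueiredo [2] reduce this term by using a pilot sample of size $N_1$ to make the remaining $N_2$ observations nearly uniform.

Their main result is Theorem 3.C.13 of [2]. It concerns a density $f\in C^5[0,1]$ which vanishes near the endpoints, and a point $x_0$ with $f(x_0)>0$. Let $B$ and $S$ be the normalized bias and variance at $x_0$, conditional on the pilot sample; they are defined in (2.B.2) below. The assertion is that for $\varepsilon,\delta>0$ there is an $N_1$ with

$$\Pr\Big\{\lim_{N_2\to\infty}|B|\ge\varepsilon\Big\}\le\delta,\qquad \Pr\Big\{\lim_{N_2\to\infty}|S-f(x_0)^2|\ge\varepsilon\Big\}\le\delta. \tag{1}$$

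The proof in [2] first develops a pointwise error theory for the untransformed estimator. It transfers this theory through the transformation, and then computes and bounds the second derivative of the transformed density. Finally it estimates the derivatives of the pilot by third-order expansions. The proofs of two lemmas along the way (2.B.4 and 3.C.8) are omitted. The transfer also needs the transformed observations to have a globally $C^3$ density. This does not follow from the hypotheses: if the pilot vanishes on an interval where $f$ is positive, the transformed distribution has an atom.

Transformation toward uniformity was later studied by Abramson [1]. Ruppert and Cline [8] and Hössjer and Ruppert [5] iterated the transformation for kernel estimators and obtained higher-order rates for sufficiently smooth densities. We know of no later proof of (1) for the general kernel families of [2].

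**B. Summary of results.** We prove (1) under the hypotheses of [2], with $C^5$ weakened to $C^2$. As in the proof in [2], smoothness of the kernel means smoothness as a periodic function. The argument has three steps.

1. We cut the kernel off at a slowly shrinking distance from the origin. One local Taylor expansion then gives both limits, apart from a single nonnegative tail term.
2. Rotating the sample around the circle shows that the tail term is negligible in probability, whether or not the pilot has zeros.
3. The limiting bias is a continuous function of the pilot and its first two derivatives at $x_0$, and it vanishes when these agree with those of $f$. No bound on this function is needed.

Section 2 defines the estimator and Section 3 contains the proof. The existence of the limits in (1) is not established in [2] under the stated hypotheses, so our theorem says in what sense they exist. Section 4, which is not used in the proof, shows that they need not exist samplewise and that periodic smoothness of the kernel cannot be dropped.

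The change of variable and the conditioning on the pilot come from [2], and the local expansion is that of [7]. The treatment of the pilot's derivatives is classical (Bhattacharya [3]; also [2]). A bias factor which vanishes when the pilot is exact plays a similar part in Hjort and Glad [4]. Averaging over rotations is a standard device, but we have not seen it applied to this problem. No result from these papers is assumed.

**C. Notation and conventions.**

(1) Densities and kernels have period 1. An integral without limits is over $[-\frac12,\frac12]$, and $t$ denotes a point of this interval.

(2) $X,X_1,X_2,\dots$ are independent with density $f$, and $M=\max f$.

(3) $E_1$ and $\operatorname{Var}_1$ are conditional on the pilot sample $X_1,\dots,X_{N_1}$.

(4) Numbering restarts in each subsection. Thus (2.A.1) is item (1) of Section 2.A.

## 2. The two-pass estimator

**A. The kernels.** For a family of kernels $K_h$, $h>0$, put

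$$c(h)=\tfrac12\int t^2K_h(t)\,dt,\qquad v(h)=\int K_h^2,\qquad V(h)=\max_{k=0,1,2}\int \big(K_h^{(k)}\big)^2 .$$

(1) *Conditions.* Each $K_h$ is an even, periodic $C^2$ probability density. As $h\to0$ we have $c(h)\to0$ and, for each fixed $\eta\in(0,\frac12)$,

$$\int_{|t|>\eta}t^2K_h(t)\,dt=o(c(h)),\qquad \int_{|t|>\eta}K_h^2=O(1).$$

These are among the assumptions 2.B.3 and 3.C.13.2 of [2].

(2) **Lemma.** *As $h\to0$, $v(h)\to\infty$. Moreover, there are numbers $\eta_h\to0$ such that the periodic function*

$$\tau_h(t)=\left(\frac{K_h(t)}{c(h)}+\frac{K_h(t)^2}{v(h)}\right)\mathbf 1\{|t|>\eta_h\}$$

*satisfies $\int\tau_h\to0$.*

**Proof.** For fixed $\eta$,

$$\int_{|t|>\eta}K_h\le\eta^{-2}\int_{|t|>\eta}t^2K_h=o(c(h)).$$

The Cauchy–Schwarz inequality therefore gives $2\eta\, v(h)\ge(\int_{|t|\le\eta}K_h)^2\to1$. Since $\eta$ is arbitrary, $v(h)\to\infty$.

It follows that $\int\tau_h\to0$ when $\eta_h$ is replaced by any fixed $\eta$. Choose $a_j\downarrow0$ so that the integral with $\eta=1/j$ is at most $1/j$ for $h\le a_j$, and take $\eta_h=1/j$ for $a_{j+1}<h\le a_j$. □

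**B. The estimator.** Given bandwidths $h_1,h_2$, define

$$\begin{gathered} g(x)=\frac1{N_1}\sum_{j=1}^{N_1}K_{h_1}(x-X_j),\qquad G(x)=\int_0^x g(y)\,dy,\\ \hat f(x)=\frac{g(x)}{N_2}\sum_{j=N_1+1}^{N_1+N_2}K_{h_2}\big(G(x)-G(X_j)\big). \end{gathered}\tag{1}$$

Substituting the absolutely convergent series $K_h(t)=\sum_k w_k(h)e^{2\pi ikt}$ gives the series form [2, 3.B.4]. The function $G$ is nondecreasing and $C^3$, with $G(x+1)=G(x)+1$. It need not be invertible.

Fix $x_0$, and let $U$ be $G(X)-G(x_0)$ reduced modulo 1 to $[-\frac12,\frac12)$. With $h=h_2$, the normalized bias and variance are

$$\begin{aligned} B&=\frac{E_1\hat f(x_0)-f(x_0)}{c(h)}=\frac{g(x_0)E_1K_h(U)-f(x_0)}{c(h)},\\ S&=\frac{N_2\operatorname{Var}_1\hat f(x_0)}{v(h)}=\frac{g(x_0)^2\operatorname{Var}_1K_h(U)}{v(h)}. \end{aligned}\tag{2}$$

On the event $A=\{g(x_0)>0\}$ put

$$\beta=\left(\frac{(f/g)'}{g}\right)'(x_0),\qquad \sigma=f(x_0)g(x_0). \tag{3}$$

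## 3. Asymptotic error analysis

Throughout this section $f$ is periodic and $C^2$, $f(x_0)>0$, and Conditions (2.A.1) hold.

**A. The second pass.** Define the tail term $T_h=E_1\tau_h(U)$.

(1) **Lemma.** *Fix a pilot sample in $A$. Along any sequence $h\to0$ for which $T_h\to0$, we have $B\to\beta$ and $S\to\sigma$.*

**Proof.** The function $G$ is nondecreasing, and $G'>0$ near $x_0$. Hence values of $U$ near $0$ arise only from values of $X$ near $x_0$ modulo 1. So near $0$ the conditional law of $U$ has a $C^2$ density $r$, given by

$$r\big(G(x)-G(x_0)\big)=f(x)/g(x).$$

Since $d/dt=g^{-1}\,d/dx$, we have $g(x_0)r(0)=f(x_0)$ and $g(x_0)r''(0)=\beta$.

Write $c=c(h)$, $v=v(h)$ and $I=[-\eta_h,\eta_h]$. By evenness and Lemma (2.A.2),

$$\int_I K_h=1-o(c),\qquad \int_I tK_h=0,\qquad \tfrac12\int_I t^2K_h=c-o(c),\qquad \int_I K_h^2=v-o(v).$$

Because $I$ shrinks to $\{0\}$, the expansion $r(t)=r(0)+r'(0)t+\frac12(r''(0)+o(1))t^2$ holds uniformly on $I$. Therefore

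$$\begin{aligned} E_1K_h(U)&=r(0)+c\,r''(0)+o(c)+E_1[K_h(U);\,U\notin I],\\ E_1K_h(U)^2&=v\,r(0)+o(v)+E_1[K_h(U)^2;\,U\notin I]. \end{aligned}\tag{2}$$

The last terms of the two lines lie in $[0,cT_h]$ and $[0,vT_h]$ respectively. If $T_h\to0$, the first line gives $B\to g(x_0)r''(0)=\beta$. It also shows that $E_1K_h(U)$ is bounded. Since $v\to\infty$, the second line gives $S\to g(x_0)^2r(0)=\sigma$. □

**B. The tail term.** Let $\varphi\ge0$ be a periodic Borel function. The substitution $u=G(y)$, valid for any nondecreasing $C^1$ function, gives

$$\int_0^1\varphi\big(s\pm G(y)\big)g(y)\,dy=\int\varphi\qquad\text{for every real } s. \tag{1}$$

Conditionally on the pilot, $U$ may have atoms. Averaging over the pilot with weight $g(x_0)$ produces a bounded density.

(2) **Lemma.** *For every periodic Borel function $\varphi\ge0$,*

$$E\big[g(x_0)\varphi(U)\big]\le M^{N_1+1}\int\varphi .$$

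**Proof.** The joint density of $X,X_1,\dots,X_{N_1}$ is at most $M^{N_1+1}$. It thus suffices to show that the expectation equals $\int\varphi$ when these points are independent and uniform on the circle. In that case put

$$m(y)=E\big[g(y)\,\varphi\big(G(X)-G(y)\big)\big].$$

Rotating all the points by $s$ preserves their joint law. It replaces $g(y)$ by $g(y-s)$, and it replaces $G(X)-G(y)$, modulo 1, by

$$\int_y^{X+s}g(z-s)\,dz=G(X)-G(y-s).$$

Thus $m(y)=m(y-s)$, and $m$ is constant. By Tonelli's theorem and (1), $m(x_0)=\int_0^1m(y)\,dy=\int\varphi$. □

**C. The first pass and the main theorem.**

(1) **Lemma.** *Suppose $h_1\to0$ and $V(h_1)/N_1\to0$ as $N_1\to\infty$. Then $\Pr(A)\to1$, and $\beta\to0$ and $\sigma\to f(x_0)^2$ in probability.*

**Proof.** Let $k\in\{0,1,2\}$. Integration by parts on the circle gives

$$Eg^{(k)}(x_0)=\int K_{h_1}(t)f^{(k)}(x_0-t)\,dt\to f^{(k)}(x_0),$$

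since $f^{(k)}$ is continuous and the mass of $K_{h_1}$ concentrates at $0$. Also $\operatorname{Var}g^{(k)}(x_0)\le MV(h_1)/N_1\to0$. Hence $(g,g',g'')(x_0)\to(f,f',f'')(x_0)$ in probability. This settles the claims about $A$ and $\sigma$.

By (2.B.3), $\beta$ is a fixed function of $(g,g',g'')(x_0)$, continuous where $g(x_0)>0$. Its value at $(f,f',f'')(x_0)$ is zero, because $f/g\equiv1$ near $x_0$ when $g=f$. Hence $\beta\to0$ in probability. □

(2) **Theorem.** *Let $f$ be a periodic $C^2$ density with $f(x_0)>0$, and let $K_h$ satisfy Conditions (2.A.1). Suppose that $h_1\to0$ and $V(h_1)/N_1\to0$ as $N_1\to\infty$, and that $h_2\to0$ as $N_2\to\infty$.*

(2.1) *For each fixed $N_1$, $(B,S)\to(\beta,\sigma)$ in probability on $A$ as $N_2\to\infty$. The convergence holds for each individual pilot sample in $A$ such that $f\le Cg$ for some finite $C$, which may depend on the sample.*

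(2.2) *Given $\varepsilon,\delta>0$, for all sufficiently large $N_1$ the event*

$$\Omega=A\cap\{|\beta|<\varepsilon,\ |\sigma-f(x_0)^2|<\varepsilon\}$$

*has probability at least $1-\delta$.*

(2.3) *For all such $N_1$,*

$$\Pr\Big\{\liminf_{N_2\to\infty}|B|\ge\varepsilon\ \text{ or }\ \liminf_{N_2\to\infty}|S-f(x_0)^2|\ge\varepsilon\Big\}\le\delta .$$

*In particular, both inequalities (1.A.1) hold.*

**Proof.** Fix $N_1$. Lemmas (3.B.2) and (2.A.2) give

$$E[g(x_0)T_h]\le M^{N_1+1}\int\tau_h\to0 .$$

So every subsequence of the bandwidths $h_2$ has a further subsequence along which $T_h\to0$ almost surely on $A$. Along it, $(B,S)\to(\beta,\sigma)$ almost surely on $A$, by Lemma (3.A.1). This proves convergence in probability. If $f\le Cg$, then (3.B.1) gives $T_h\le C\int\tau_h\to0$ directly, and no subsequence is needed.

Statement (2.2) follows from Lemma (1). Finally, the almost surely convergent subsequence shows that both lower limits in (2.3) are less than $\varepsilon$ almost surely on $\Omega$. □

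*Discussion.* A density in $C^5[0,1]$ which vanishes near the endpoints has a $C^2$ periodic extension. The bandwidths in [2] are roots, tending to zero, of $V(h_1)/N_1=c(h_1)^2$ and $v(h_2)/N_2=c(h_2)^2$, so they meet our assumptions. Theorem (2) therefore contains Theorem 3.C.13 of [2]. The original argument needs the transformed density $f/g$ to be bounded, so (2.1) gives samplewise limits in every case to which that argument applies.

*Remark.* The limits exist almost surely on $A$ for the following familiar kernels.

- If $K_{h_1}>0$, then $g>0$ everywhere, so $f\le Cg$.
- If the zero set $Z$ of $K_{h_1}$ is countable, as for any finite series, the same holds almost surely when $N_1\ge2$. Indeed, a zero of $g$ forces $X_1-X_2\in Z-Z$.
- If each $K_h$ is nonincreasing on $[0,\frac12]$, then $\sup_{|t|>\eta}K_h\le(2/\eta)\int_{\eta/2}^{\eta}K_h=o(c(h))$. The choice of $\eta_h$ in Lemma (2.A.2) can then be made so that $\sup\tau_h\to0$, and hence $T_h\to0$ for every pilot sample.

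## 4. Two examples

**A. The samplewise limit may fail to exist.** Let $\kappa$ be a smooth even density on the line, supported in $[-1,1]$, with $\kappa(0)>0$. For small $h$ put

$$\lambda=\log(1/h),\qquad s_h=\tfrac13+\tfrac1{12}\sin\log\lambda,$$

$$K_h(t)=\big(1-2h^2\lambda^{-1/4}\big)h^{-1}\kappa(t/h)+h^2\lambda^{1/4}\kappa\big(\lambda^{1/2}(|t|-s_h)\big).$$

Keep $K_h$ constant in $h$ beyond a small threshold. The second term consists of two moving bumps in $\frac5{24}<|t|<\frac{11}{24}$, of total mass $2h^2\lambda^{-1/4}=o(h^2)$. Thus $c\asymp h^2$, $v\asymp h^{-1}$ and $V\asymp h^{-5}$, and all the kernel conditions of [2] hold. The bandwidth equations of [2] give $h_1\asymp N_1^{-1/9}$ and $h_2\asymp N_2^{-1/5}$.

Take $0<a<b<1$ with $b-a<\frac18$. Let $f$ be smooth, positive exactly on $(a,b)$, and equal to $e^{-1/(x-a)}$ just to the right of $a$. Choose $x_0$ with $\int_a^{x_0}f=\frac13$. The bumps contribute nothing to $g$ on $[a,b]$.

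With probability tending to one as $N_1\to\infty$, the following three events occur together.

- No pilot point lies in $[a,a+2h_1]$. The probability of the contrary is at most $2N_1h_1e^{-1/(2h_1)}$.
- The number $u=G(x_0)-G(a)$ lies in $(\frac14,\frac5{12})$, since $u\to\frac13$ in probability.
- $g(x_0)>0$.

Fix such a pilot sample. Then $g=0$ on $[a,a+h_1]$, so $U$ has an atom of some mass $p>0$ at $-u$. Along $h=h_2$ we have $\lambda=\frac15\log N_2+O(1)$, so $\log\lambda$ tends to infinity in steps of size $O(1/\lambda)$. Hence $|s_h-u|=O(1/\lambda)$ along an infinite sequence of values of $N_2$. Along this sequence $K_h(u)/c(h)\asymp\lambda^{1/4}$, and (3.A.2) gives

$$B\ge\beta+o(1)+g(x_0)\,p\,K_h(u)/c(h)\to\infty .$$

By (3.C.2.1), $B$ tends to $\beta$ along another subsequence, for almost every such sample. Thus $\lim|B|$ fails to exist with probability tending to one, and the lower limit in (3.C.2.3) cannot in general be replaced by an upper limit.

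**B. The kernel must be smooth across the origin.** The hypothesis in [2] is written $K_h\in C^2[0,1]$, but the integrations by parts there require periodic smoothness. The distinction matters. The weights $w_k(h)=1/(1+h^2k^2)$ give the positive kernel

$$K_h(t)=\frac{\pi}{h}\,\frac{\cosh(\pi(1-2|t|)/h)}{\sinh(\pi/h)},$$

which is smooth on $[0,1]$ but has a corner at each integer. It satisfies the rest of Conditions (2.A.1).

Almost surely $g$ is positive everywhere and smooth near $x_0$, so the proof of $B\to\beta$ still applies. One integration by parts is legitimate, so $g(x_0)$ and $g'(x_0)$ remain consistent. However, $g''(x_0)=(2\pi/h_1)^2g(x_0)$ almost surely. Expanding (2.B.3) gives

$$\beta=\frac{g^2f''-3gf'g'+3fg'^2-fgg''}{g^4}(x_0),$$

and so $\beta\to-\infty$ in probability as $N_1\to\infty$.

## 5. Summary and conclusions

For a periodic $C^2$ density positive at $x_0$, and kernels satisfying Conditions (2.A.1), the theorem of Anderson and de Figueiredo follows from a local expansion, a rotation average and the continuous mapping theorem. The transformed density is needed only near one point, so neither its global smoothness nor the invertibility of the transformation enters. The limits always exist in probability on $\{g(x_0)>0\}$. They exist there samplewise when $f\le Cg$ or when the kernels are unimodal, but not for every admissible kernel family.
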